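# A Tower of Relapses in the Evolution of Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the relative replicator dynamics of Fischer and Vöcking, a population of selfish agents may reach an approximate equilibrium and leave it again. For multicommodity flow, the known bound on the time spent out of equilibrium is linear in the ratio between maximal and optimal latency. We ask how large this time can be in terms of the number $m$ of edges alone, for arbitrary continuous non-decreasing latency functions and arbitrary initial populations.

Our main result is that no elementary function of $m$ bounds it. We construct networks in which the population falls out of equilibrium, for at least one unit of time on each occasion, a number of times that is a tower of twos of height $\Omega(m)$. The latency ratio of these networks is necessarily of tower size as well. The same construction shows that a perturbation of inverse tower size can drive a constant fraction of the agents away from a restricted Wardrop equilibrium. We complement these results by showing that the worst-case time is finite for every $m$.

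## 1 Introduction

Wardrop equilibria are the standard prediction for selfish traffic in networks. The prediction is credible only if simple local behaviour keeps the agents close to equilibrium most of the time. Fischer and Vöcking [7] studied this issue for the replicator dynamics, in which agents copy the routes of more successful agents. For a single commodity they proved that an $\epsilon$-approximate equilibrium is reached in time $O(\epsilon^{-3}\ln r)$, where $r$ is the ratio between maximal and optimal latency. For several commodities they obtained $O(\epsilon^{-3}r)$ and asked how this bound can be improved. They also pointed out that approximate equilibria need not persist.

Later work treats protocols that run in rounds [6], no-regret learning [4], and finitely many imitating agents [1]. All of these time bounds depend on numerical parameters of the latency functions. Convergence to the set of equilibria is known for a broad class of dynamics [11]. On the negative side, atomic congestion games have exponentially long improvement sequences [2, 5, 12], and there are exponential and doubly exponential lower bounds for regularised learning in general potential games [3].

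In this paper we ask what the network alone can force. Fix the number $m$ of edges, and let an adversary choose the commodities, the latency functions and the initial population. For how long, in total, can the population be out of equilibrium? The results above suggest an exponential or a doubly exponential answer. We prove that the answer is at least a tower of height linear in $m$. The bound concerns the total time out of equilibrium, not the time at which an approximate equilibrium is first reached.

The construction is a machine that spends Rosenthal's potential [10] very economically. It keeps a large group of agents oscillating and pays for each oscillation from a bounded budget. A constant number of additional edges reduces the smallest possible payment from $\delta$ to below $2^{-1/\delta}$. The replicator dynamics can be made to run this machine because every commodity measures gains relative to its own average latency.

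A lower bound of this kind is of interest only if the worst case is finite. We therefore also prove an upper bound that depends on $m$ alone, though without an explicit constant. The closest earlier result that we know is due to Güntürk and Thao [8]. It bounds the length of arbitrary sequences of relaxed projections onto finitely many subspaces, which corresponds to one fixed quadratic potential.

Section 2 recalls the model. Section 3 states our results on stability, and Section 4 those on time. Section 5 contains the proofs, and Section 6 lists open problems.

## 2 Known Models

### 2.1 Selfish Routing

A network has $m$ edges. Each edge $e$ has a continuous, non-negative and non-decreasing latency function $l_e$. Commodity $i$ has a demand $d_i>0$ and a set $P_i$ of paths from its source to its sink. The demands sum to 1.

A population $x$ distributes each demand over the corresponding paths. It induces edge loads $x_e=\sum_{p\ni e}x_p$, path latencies $l_p(x)=\sum_{e\in p}l_e(x_e)$, and average latencies $\bar l_i(x)=d_i^{-1}\sum_{p\in P_i}x_pl_p(x)$.

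Given a set of allowed paths, a population on these paths is a *Wardrop equilibrium* if no used path is more expensive than an allowed path of the same commodity. Such equilibria always exist.

### 2.2 The Relative Replicator Dynamics

The relative replicator dynamics of [7] is

$$\dot x_p=x_p\,\frac{\bar l_i(x)-l_p(x)}{\bar l_i(x)}\qquad(p\in P_i).\tag{1}$$

It preserves the support of $x(0)$, and we assume that paths in this support have positive latency. A *restricted Wardrop equilibrium* is an equilibrium over this support.

**Definition 1 ($\epsilon$-approximate equilibrium [7]).** *Let $x_\epsilon$ be the total flow, over all commodities $i$, on paths $p\in P_i$ with $l_p(x)\ge(1+\epsilon)\bar l_i(x)$. The population is at an $\epsilon$-approximate equilibrium if $x_\epsilon\le\epsilon$.*

We write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Unless stated otherwise, norms and distances are taken in $\ell_1$.

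## 3 Selfish Rerouting and Stability

If all commodities adapt at a common rate, the relative entropy with respect to an equilibrium never increases [7]. In (1) the rates differ between commodities, and this argument is not available. In fact, stability can be extremely weak.

**Theorem 1.** *For every $k$ there are a network with $O(k)$ edges and a solution of (1) with the following properties. Every restricted Wardrop equilibrium $x^*$ satisfies $\|x(0)-x^*\|\le1/\operatorname{tow}(k)$, but $\|x(t)-x(0)\|\ge1$ for some $t$.*

Nevertheless, the number of edges limits how far a perturbation can be amplified. This does not depend on the particular dynamics.

**Definition 2 (selfish process).** *A selfish process is a curve of populations with $\dot x_p=\sum_q(\rho_{qp}-\rho_{pq})$. Here $\rho_{pq}(t)\ge0$ is a locally integrable switching rate between two paths of one commodity, and it is positive only if $l_p(x(t))>l_q(x(t))$. The volume of the process is $\int_0^\infty\sum_{p,q}\rho_{pq}\,dt$.*

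Equation (1) is the selfish process with

$$\rho_{pq}=\frac{x_px_q\,(l_p-l_q)^+}{d_i\,\bar l_i}.\tag{2}$$

**Proposition 1.** *For every $m$ there is a number $C(m)$ such that every selfish process in a network with $m$ edges has volume at most $C(m)\|x(0)-x^*\|$. Here $x^*$ is any Wardrop equilibrium over a set of paths that contains all paths used by the process.*

## 4 Speed of Convergence

Our main result shows that a population may look arbitrarily well settled and still relapse, over and over.

**Theorem 2.** *For every $k$ and every $\epsilon'>0$ there are a network with $O(k)$ edges and a solution of (1) that does the following at least $\operatorname{tow}(k)$ times in succession. It reaches an $\epsilon'$-approximate equilibrium, and later it fails to be at a $\frac1{100}$-approximate equilibrium throughout a time interval of length 1. The latency functions can be taken strictly increasing, and the initial population can be taken positive on all paths.*

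The potential argument in [7] bounds the total time out of equilibrium by $O(\epsilon^{-3}r)$. Hence the latency ratio $r$ in Theorem 2 has to be of tower size. On a fixed network, however, increasing $r$ cannot prolong this time indefinitely.

**Corollary 1.** *In a network with $m$ edges, every solution of (1) spends total time at most $2C(m)/\epsilon^2$ outside $\epsilon$-approximate equilibria, and it converges to a single restricted Wardrop equilibrium.*

Thus, for every fixed $\epsilon\le1/100$, the worst-case time out of equilibrium is a finite but non-elementary function of $m$.

Our construction also applies to Rosenthal's atomic games [10].

**Theorem 3.** *For every $k$ there is a congestion game with $O(k)$ resources, non-decreasing latencies and some number $n$ of players, each having two strategies, that admits a sequence of $\operatorname{tow}(k)\cdot n$ strictly improving best responses.*

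## 5 Proofs

Sections 5.1 and 5.2 prove the three theorems. Sections 5.3 to 5.5 prove Proposition 1 and Corollary 1 and can be read independently.

### 5.1 A Machine Made of Improving Moves

A *machine* consists of real variables $z_1,\dots,z_q$ and a function

$$\Psi(z)=\sum_h\psi_h(\alpha_h\cdot z),\qquad\alpha_h\in\{-1,0,1\}^q,$$

whose *terms* $\psi_h$ are convex and piecewise linear. Its size is the number of variables plus the number of terms. An *improving move* changes one variable in such a way that $\Psi$ decreases strictly along the whole move.

Put $\delta_0=1$ and $\delta_{j+1}=\delta_j\,2^{1-2/\delta_j}$. Then $1/\delta_k$ is an integer, and $1/\delta_k\ge\operatorname{tow}(k)$.

**Lemma 1.** *For all integers $k,T\ge1$ and all $\sigma>0$ there are a machine of size $O(k)$ and a finite sequence of improving moves of rational lengths, starting at $z=0$, such that*

1. *the sum $o$ of six distinguished variables traverses the interval $[0,1]$ back and forth, $T$ times in total, and*
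2. *the lengths of the ranges of all variables sum to at most $2+2T\delta_k+\sigma$.*

*Proof.* **Rewriting.** We first show that a term may be replaced by another convex function during the run. Suppose that its argument $y$ stays in $[-\rho,\rho]$, with $\rho$ rational, and that we wish to use $\psi^1,\dots,\psi^J$ in turn.

Introduce a new variable $p$, and replace the term by $f(p+y)+g(p-y)$. Let $p_j=3j\rho$. On $[p_j-\rho,p_j+\rho]$ put
$$f'=jK+(\psi^j)'(\,\cdot-p_j),\qquad g'=jK.$$
For large $K$ these derivatives extend to non-decreasing step functions. At $p=p_j$ the new terms equal $\psi^j(y)$ up to a constant. A further linear term in $p$ with sufficiently negative slope makes every increase of $p$ improving.

A rewritable term therefore costs constant size and one variable with a range of length $3J\rho$.

**Registers and tasks.** The machine has $2k+2$ *registers*: the oscillator $o$, the *money*, and buffers $a_j,b_j$ for $1\le j\le k$. Each register is the sum of six variables, and each of these variables $z$ has a partner $z'$. The terms are:

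- a linear term of slope $\delta_k/2$ in $o$, and a linear term of slope 1 in the money;
- a rewritable term in each buffer;
- a rewritable term in each difference $z-z'$, and one in the sum of all these differences.

A *task of order $j$* consists of a direction $v$, a rational volume $V>0$ and a fee $r$. The direction is a non-zero integer vector with entries in $[-2,2]$. It is indexed by the oscillator and the buffers of index greater than $j$. We require that the terms of these registers are affine along the displacement $Vv$, with total slope $c$ per unit of volume, and that

$$c<r,\qquad r\in\delta_j\mathbb Z,\qquad|r|\le6.$$

To *perform* the task is to displace these registers by $Vv$ and the money by $-Vr$, using improving moves. Before and after the task, the buffers of index at most $j$ are zero, and the twelve variables associated with any one register are equal.

A traversal of $o$ is a task of order $k$ with $V=1$, $c=\pm\delta_k/2$ and $r=\delta_k$. We show by induction on $j$ how to perform tasks of order $j$.

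**Order 0.** Here $r$ is an integer. Let $\bar v$ be $v$ extended by the entry $-r$ for the money. Divide the volume into rounds of size $\beta$, their number being a multiple of six. In each round select $|\bar v_R|$ of the six variables of each register $R$, in cyclic rotation. Each selected variable and its partner will move by $\beta$, in the direction given by the sign of $\bar v_R$.

Number the selected pairs $1,\dots,N$. Let $c_i$ be the slope of the register term of pair $i$ in its direction of motion. Then $\sum_ic_i=c-r<0$. Put

$$\eta=\frac{r-c}{2N},\qquad S_i=\sum_{h\le i}(c_h+2\eta),$$

so that $S_0=S_N=0$.

Each pair first *opens*, raising $z-z'$ from 0 to $\beta$, and later *closes*, returning it to 0. In an upward motion $z$ opens and $z'$ closes. In a downward motion $z'$ opens and $z$ closes. Let $c_i^\circ\in\{0,c_i\}$ be the contribution of the register term to the slope of the opening move.

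Give the difference term of pair $i$ the constant slope $-c_i^\circ-S_{i-1}-\eta$. Give the sum term the slopes $S_1,\dots,S_N$, sorted increasingly, on consecutive intervals of length $\beta$ starting at 0.

Now open all pairs in increasing order of $S_{i-1}$, and then close them in decreasing order of $S_i$. The sum term has slope $S_{i-1}$ when pair $i$ opens and slope $S_i$ when it closes. So the slope of $\Psi$ is $-\eta$ along the opening move, and along the closing move it is

$$(c_i-c_i^\circ)+(c_i^\circ+S_{i-1}+\eta)-S_i=-\eta.$$

The slopes of the difference terms depend on the selection. We therefore keep each selection for a run of many consecutive rounds before rotating, and we rewrite only between runs. All runs have the same volume, and their number is a multiple of six. We first choose the volume of a run small, and then choose $\beta$ much smaller.

**From order $j$ to order $j+1$.** Write $\delta=\delta_j$, $n=2/\delta$, $a=a_{j+1}$ and $b=b_{j+1}$. Divide the volume into batches of size $\beta$, and put $w_i=2^{1-i}\beta$ for $1\le i\le n$.

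We lay out intervals $I_i$ of length $w_i$. The intervals $I_1,I_3,\dots,I_{n-1}$ follow one another upwards from 0 on the $a$-axis. The intervals $I_2,I_4,\dots,I_n$ follow one another downwards from 0 on the $b$-axis.

Choose numbers $\pi_i\equiv-2^{i-1}r\pmod\delta$ as follows. Let $r+\pi_1$ be $r$ rounded towards zero to a multiple of $\delta$. For $i\ge2$ let $(-1)^{i-1}\pi_i\in((i-1)\delta,i\delta]$. Then

$$\pi_1<\pi_3<\cdots,\qquad\pi_2>\pi_4>\cdots,\qquad|\pi_i|\le2.$$

Fix $0<\eta<r-c$, and rewrite the two buffer terms so that they have slope $\pi_i+\eta$ on $I_i$. By the inequalities above, both terms are convex. Consider the following subtasks.

| Subtask | Motion | Volume | Fee |
|---|---|---|---|
| $0$ | $v$, with $a$ rising through $I_1$ | $\beta$ | $r+\pi_1$ |
| $1\le i<n$ | down through $I_i$ at speed 2, up through $I_{i+1}$ at speed 1 | $w_{i+1}$ | $\pi_{i+1}-2\pi_i$ |
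| $n$ | down through $I_n$ | $w_n$ | $-\pi_n$ |

All fees have absolute value at most 6 and are multiples of $\delta$. For the last fee this holds because $2^{n-1}r\in\delta\mathbb Z$. Subtask 0 has slope $c+\pi_1+\eta$, which is less than its fee. Every other subtask has slope equal to its fee minus $\eta$. So all of them are tasks of order $j$.

Perform them in the order $0,2,4,\dots,n,\ n-1,n-3,\dots,1$. In the first part $a$ rises and $b$ falls through all their intervals. In the second part both return to zero. The money spent is

$$\beta(r+\pi_1)+\sum_{i=1}^{n-1}(w_{i+1}\pi_{i+1}-w_i\pi_i)-w_n\pi_n=\beta r.$$

This performs one batch. All batches of the task use the same two buffer terms.

**Accounting.** The number of tasks of order $j$ depends only on the batch sizes at higher orders. Choose the batch sizes from order $k$ downwards, then the volumes of the runs, and finally the sizes of the rounds. For each rewritable term, the number $J$ is then fixed before $\rho$ is chosen. So the ranges of the buffers, of the differences and of the rewriting variables can be made arbitrarily small.

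The subtasks of a batch have total volume at most $3\beta$ and fees of absolute value at most 6. Hence the money stays arbitrarily close to $[-T\delta_k,0]$. Each of the twelve variables associated with a register stays arbitrarily close to one sixth of that register. This gives the bound in the lemma. □

### 5.2 Running the Machine in a Network

A machine defines a game. For each variable $z_i$ choose an interval that contains its range, and let $d_i$ be the length of this interval. Introduce a commodity of demand $d_i$ with two strategies, 1 and 0. The flow $u_i$ on strategy 1 is $z_i$ minus the lower end of the interval.

Term $h$ becomes a resource. It belongs to strategy 1 if $\alpha_{hi}=1$ and to strategy 0 if $\alpha_{hi}=-1$, so its load is $\alpha_h\cdot z$ plus a constant. Its latency is $\psi_h'(\alpha_h\cdot z)+K$, where $K$ is large enough to make all latencies positive. One private resource of constant latency per strategy balances the multiples of $K$, so that

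$$l_{i,1}-l_{i,0}=\partial_i\Psi.\tag{3}$$

*Proof (of Theorem 3).* Apply Lemma 1 with $T=1/\delta_k$ and $\sigma=1$, and let each interval be exactly the range of its variable. Divide the demands into players of size $1/D$, where $D$ is a common denominator of the move lengths. Use the difference quotients of $\psi_h$ on this grid in place of $\psi_h'$.

Each move of the machine becomes a sequence of strictly improving switches. With only two strategies these are best responses. There are at most $5D$ players and at least $2TD$ switches. Replacing $k$ by $k+2$ absorbs the factor $2/5$. □

*Proof (of Theorem 2).* Apply Lemma 1 with $T=1/\delta_k$ and $\sigma=1$. Let each interval contain the range of its variable in its interior, with $\sum_id_i\le6$. We normalise the total demand at the end.

**Smoothing.** Make each $\psi_h'$ Lipschitz and non-decreasing by changing it only within distance $\gamma$ of its jumps. Let the $t$-th move stop $\gamma_t=(q+2)^t\gamma$ short of its original target.

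At the end of this move, every other variable deviates from its original value by at most $\gamma_{t-1}$. So the argument of each affected term falls short of its original value by an amount between $2\gamma$ and $2\gamma_t$. For small $\gamma$, the slope of $\Psi$ at this point is therefore the same as just before the original target, and it is negative. By convexity the slope is negative, and bounded away from zero, along the whole move.

**A schedule of rates.** Consider the system

$$\frac{dz_i}{ds}=-\omega_i(s)\,\frac{u_i(d_i-u_i)}{d_i}\,\partial_i\Psi(z).\tag{4}$$

Setting one $\omega_i$ to 1 and all others to 0 carries out a move in finite time. Let $S\ge1$ bound the total duration of all moves. Insert $T+1$ *pauses*, in which all $\omega_i$ vanish: one at the start and one after each traversal. The $j$-th pause has length $10^jS$.

On this finite horizon, approximate the $\omega_i$ in $L^1$ by smooth positive functions. By Gronwall's inequality the solution changes arbitrarily little. In particular, we may assume that during the pauses $o$ is within $1/8$ of 0 and of 1, alternately. Choose $\kappa>0$ such that all $\xi_i(s):=\kappa/\omega_i(s)$ lie in $(0,1)$.

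**Generating the schedule.** Let $c(s)$ solve $c'=c(1-c)$ with $c(0)=1/2$. Since $c'>0$, there are smooth, positive and increasing functions $F_i,G_i$ such that, on our horizon,

$$\xi_i'=\xi_i(1-\xi_i)\,\bigl(G_i(c)-F_i(c)\bigr).\tag{5}$$

For a large parameter $\Lambda$ we add the following commodities, each with two strategies.

- *A controller for each $i$,* of demand $1/\Lambda$. Strategy 1 contains a resource of latency $\Lambda^2F_i$, and strategy 0 a resource of latency $\Lambda^2G_i$. Both contain a resource of constant latency $\Lambda^3$. Strategy 1 also contains a *brake* of latency $\Lambda^2(\text{load}-d_i)^+/\kappa$. We add the brake to both strategies of commodity $i$.
- *A clock,* of demand 1. Strategy 1 contains all the $F$- and $G$-resources. Strategy 0 contains a resource of constant latency $\Lambda^3$. Both contain a resource of constant latency $\Lambda^4$.
- *A follower,* of demand $1/4$, with flow $w$ on strategy 1. Strategy 0 has constant latency $2/\Lambda$. Strategy 1 is a single resource, which we also add to strategy 1 of the six variables that form $o$. Its load is $o+w$ plus a constant. Its latency is $1/\Lambda$ for $o+w\le1/2$, it is $3/\Lambda$ for $o+w\ge3/4$, and it is linear in between.

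Start with $z=0$. The shares on strategy 1 are $\xi_i(0)$ for the controllers and $1/2$ for the clock and the follower.

For a commodity with two strategies and share $\xi$ on strategy 1, equation (1) reads
$$\dot\xi=\xi(1-\xi)\,(l_0-l_1)/\bar l.$$
If controller $i$ has share $\xi_i$, then commodity $i$ has average latency $\Lambda\xi_i/\kappa+O(1)$, and (3) holds up to $O(1/\Lambda)$. The loads of the $F$- and $G$-resources equal the share of the clock up to $O(1/\Lambda)$.

Pass to the slow time $s=t/\Lambda$. Up to errors $O(1/\Lambda)$, the clock obeys $c'=c(1-c)$, the controllers obey (5), and the machine obeys (4) with $\omega_i=\kappa/\xi_i$. The errors are uniform in the state of the follower, as long as the $\xi_i$ stay away from zero. By Gronwall's inequality these variables follow the schedule arbitrarily closely when $\Lambda$ is large. Moreover, in every commodity except the follower the two latencies differ by a factor $1+O(1/\Lambda)$.

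**Relapses.** Put $\theta=\ln\bigl(w/(\frac14-w)\bigr)$. Then $\theta(0)=0$ and $\dot\theta=(l_0-l_1)/\bar l$, so $|\dot\theta|\le1$. In a pause with $o$ near 0 we have $\dot\theta\ge1/3$. In a pause with $o$ near 1 we have $\dot\theta\le-1/3$.

Less than $10^jS\Lambda/9$ time elapses before pause $j$. At the end of this pause, $\theta$ therefore has the sign that the pause favours, and
$$|\theta|\ge\left(\tfrac13-\tfrac19\right)10^jS\Lambda\ge2S\Lambda.$$
For large $\Lambda$ almost all of the follower is then on its cheaper strategy, and the population is at an $\epsilon'$-approximate equilibrium.

The next traversal changes $\theta$ by at most $S\Lambda$. So $\theta$ crosses the whole interval $[-0.6,0.6]$ during pause $j+1$, and this takes time at least 1.2. Throughout the crossing, each strategy carries more than a third of the follower's demand. The worse strategy then has flow greater than $1/12$ and latency at least $9/8$ times the follower's average. The total demand is less than 8, so after normalisation this flow exceeds $1/96$. This happens $T\ge\operatorname{tow}(k)$ times.

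**The network.** Arrange the $O(k)$ resources in series, each with a parallel bypass of latency zero, and attach a separate source for each commodity. Every strategy is now a path, and (1) never uses the other paths.

All properties established above follow from strict inequalities on a finite horizon. By continuous dependence they survive if we add a tiny positive increasing affine function to every latency and move a tiny amount of initial flow to every path. □

*Proof (of Theorem 1).* Use the same construction with $T=1$ and without the follower. Take $\sigma$, the margins of the intervals and the demand of the clock to be tiny, and rescale the arguments of $F_i$ and $G_i$ accordingly. For each of the six oscillator pairs add a smooth convex term in $z-z'$. It vanishes on a tiny symmetric interval containing the range used, and it is very steep outside twice this interval.

Consider a restricted Wardrop equilibrium. By (3), a variable with positive partial derivative is at the lower end of its interval, and a variable with negative partial derivative is at the upper end. Hence the steep terms force each difference $z-z'$ of the oscillator to be tiny. Since $\partial_z\Psi+\partial_{z'}\Psi=\delta_k/2>0$, one variable of each pair is at its lower end. So all twelve oscillator variables are close to their initial values.

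Up to tiny errors, the oscillator has demand 2 and the other commodities have total demand $2\delta_k$. After normalisation, $\|x(0)-x^*\|\le3\delta_k$. The traversal moves the population by almost 4 before normalisation, and hence by at least 1 after it. Finally, replace $k$ by $k+2$. □

### 5.3 Walks and Cones

We turn to the upper bound. Let $\Phi(x)=\sum_{e=1}^m\varphi_e(x_e)$ on $\mathbb R^m$, where each $\varphi_e$ is convex with finitely many linear pieces. Coordinate $e$ is *linear* if $\varphi_e$ is affine. A *price vector* at $x$ is a subgradient of $\Phi$ at $x$. No constant below depends on $\Phi$.

A *walk* is a finite sequence of steps $x_t=x_{t-1}+a_tv_t$ with *mass* $a_t>0$ and $v_t\in\{-1,0,1\}^m$. Each step comes with a vector $y_t$ that is a price vector at both of its ends. Its *gain* is $g_t=-y_t\cdot v_t$, so it lowers $\Phi$ by $a_tg_t$. A walk is *descending* if all $g_t\ge0$. We write $u$ for the displacement of a walk and $\nu$ for the total mass of its steps with $g_t\ne0$.

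The *height* of an integer vector is its largest absolute entry. Let $K_H(y)$ be the cone generated by the integer vectors $w$ of height at most $H$ with $y\cdot w\le0$. Let $W_H(y)=K_H(y)\cap-K_H(y)$. A walk is *$H$-tame* if every subwalk has its displacement in $K_H(y)$, for every price vector $y$ at the start of that subwalk. We will show that all descending walks are $H$-tame for some $H$ depending only on $m$.

We use two standard tools.

- **Hoffman's bound [9].** The distance to a cone defined by a fixed finite system of linear inequalities is at most a constant times the largest violation. In particular, $\operatorname{dist}(u,P\cap Q)=O(\operatorname{dist}(u,P)+\operatorname{dist}(u,Q))$ for fixed polyhedral cones $P,Q$. Our cones always come from finite lists of rational cones. So the constants are uniform, and the cones have integer generators of bounded height.
- **Blocks.** If the steps of a walk have $q$ colours, the walk splits into at most $q$ *blocks*, each beginning and ending with the same colour. To see this, go from the first step to the last step of its colour, and repeat.

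**Lemma 2.** *For all $m,n,H$ there are $H',C$ such that points $x^0,\dots,x^n$ with price vectors $y^0,\dots,y^n$ always satisfy*

$$\operatorname{dist}\bigl(x^n-x^0,K_{H'}(y^0)\bigr)\le C\sum_{i=1}^n\operatorname{dist}\bigl(x^i-x^{i-1},K_H(y^i)\bigr).$$

*Proof.* Let $\mathcal L$ be the cone of tuples $(\lambda^0,\dots,\lambda^n)$ such that $\lambda^i_e\le\lambda^j_e$ whenever $x^i_e<x^j_e$, and such that $\lambda^i$ is non-positive on $K_H(y^i)$ for $i\ge1$. It comes from a finite list of rational cones and contains $(y^0,\dots,y^n)$. Hence
$$P=\{w:\lambda^0\cdot w\le0\text{ for all }\lambda\in\mathcal L\}$$
lies in $K_{H'}(y^0)$ for a bounded $H'$.

For each $\lambda\in\mathcal L$ some separable convex function has subgradient $\lambda^i$ at $x^i$ for all $i$. Therefore $\lambda^0\cdot(x^n-x^0)\le\sum_i\lambda^i\cdot(x^i-x^{i-1})$. Apply this to the generators of $\mathcal L$, and use Hoffman's bound for $P$. □

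An *$H$-jump* is a pair of points whose difference lies in $K_H(y)$ for some price vector $y$ at the later point. If we colour the steps of an $H$-tame walk by $K_H(y_t)$, its blocks are $H$-jumps. Lemma 2 thus gives:

$(*)$ A concatenation of boundedly many $H$-tame walks and $H$-jumps has its displacement in $K_{H'}(y)$, for a bounded $H'$ and every price vector $y$ at its start. In particular, a concatenation of boundedly many $H$-tame walks is $H'$-tame.

### 5.4 Walks with Few Gains and Losses

**Lemma 3.** *For every $m$ there is an $A$ such that every walk satisfies $\operatorname{dist}(u,K_A(y))\le A\nu$ for every price vector $y$ at its start.*

*Proof.* A nonlinear coordinate is *active* in a step if its value at the midpoint of the step is interior to its range over the walk. In a *$k$-walk*, at most $k$ coordinates are active in each step. Subwalks and reversals of $k$-walks are $k$-walks, and every walk is an $m$-walk. We prove the lemma for $k$-walks by induction on $k$, in all dimensions at once.

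For $k=0$ only linear coordinates move, so every step of gain zero has its direction in $K_1(y)$. Now let $k\ge1$, and let $L$ be the set of linear coordinates. All price vectors have the same restriction $y_L$.

A *level* of a nonlinear coordinate is a maximal subinterval of its range, of positive length, on which $\varphi_e$ is affine. Suppose that some levels are *marked*. Let $\tau$ be the total length of the parts of the nonlinear ranges that they do not cover. For a marked level $I$, let $c_I$ be its slope and $z_I$ the net displacement of the walk inside $I$. A *relation* is an integer vector $(\zeta,p)$ such that

$$\sum_I\zeta_Ic_I+p\cdot y_L=0,\qquad\zeta_Iz_I>0\ \text{ whenever }\zeta_I\ne0.$$

**Claim 1.** *If a $k$-walk has at most $n$ marked levels, then $z$ is within $O_n(\nu+\tau)$ of the cone generated by the parts $\zeta$ of the relations of height at most $H(n)$. Here $H(n)$ depends only on $n,m,k$.*

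Cut each nonlinear range into its marked levels and the *zones* that remain. Replace the coordinate by its truncations to these intervals. A marked level becomes a linear coordinate of price $c_I$, and a zone keeps the function $\varphi_e$. This gives a walk with the same gains in bounded dimension.

Call a step a *corner* if $k$ zones are active. In a corner, each original nonlinear coordinate lies in an active zone or rests at an end of its range. Label the corner by this information. Go from the first corner to the last corner with the same label, and repeat. The stretches skipped in this way have net displacement zero in every marked level. What remains is a bounded number of $(k-1)$-walks.

Let $Z$ be the displacement of one of them, with the zone entries set to zero. This changes the displacement by at most $\tau$. Put $c=((c_I),y_L)$. By the induction hypothesis and Hoffman's bound, $Z$ is within $O_n(\nu+\tau)$ of $K_{A'}(c)$ for a bounded $A'$. By reversal the same holds for $-Z$. So $Z$ is within $O_n(\nu+\tau)$ of $W_{A'}(c)$.

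Sum over these walks. Then intersect $W_{A'}(c)$ with the closed cone prescribed by the signs of $z$, and apply Hoffman's bound again. The integer generators of the intersection are relations. This proves Claim 1.

**Claim 2.** *There is an $N$ such that a $k$-walk whose marked levels are all longer than $N(\nu+\tau)$ has at most $N$ marked levels.*

Suppose not. Take counterexamples with $N\to\infty$, all with the same $L$. Let the *index* $j_e(t)$ be the number of marked levels of $e$ whose right end is at most $x_{t,e}$. It changes by at most one per step. The *diameter* of a subwalk is the largest range of an index on it.

A *family* is a sequence of subwalks, taken from later and later counterexamples, whose diameters tend to infinity. Choose a family for which the set $D$ of coordinates with unbounded index range is minimal. For $\sigma\in\{\pm1\}^D$, a *$\sigma$-window* is a subwalk along which $\sigma_ej_e$ has a net increase of at least 2 for all $e\in D$. Subject to the choice of $D$, let the set $\Sigma$ of those $\sigma$ that have a window in the family be minimal. Minimality has two consequences for subwalks of the members of the family.

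(a) For every $R$, a sufficiently large diameter forces an index range of at least $R$ in every $e\in D$.

(b) For some $n_0$, every subwalk of diameter $n_0$ contains a $\sigma$-window for every $\sigma\in\Sigma$.

For all $r$ and $R$, every sufficiently late member contains $r$ times whose indices differ pairwise by at least $R$ in every $e\in D$. We achieve this one coordinate at a time. By (a), choose $n$ such that diameter $n$ forces range $2rR$ in the next coordinate. Start with times that are separated by $R+2n$ in the previous coordinates. Then move each of them within a subwalk of diameter $n$, greedily separating them in the next coordinate.

By Ramsey's theorem we obtain arbitrarily many times $t_1<t_2<\cdots$ and a single $\sigma$ such that $\sigma_ej_e$ increases by more than $2n_0+2$ from each time to the next, for all $e\in D$. Then $\sigma\in\Sigma$. By (b), there is a $\sigma$-window inside a subwalk of diameter $n_0$ around each $t_i$.

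Each of these windows meets boundedly many marked levels, and it crosses a whole marked level $I$ of a coordinate in $D$. In a late member this level is so long that Claim 1 yields a relation of bounded height with $\zeta_I\ne0$.

Record this relation, numbering the levels of each $e\in D$ relative to the index at the start of the window. The other coordinates meet only boundedly many marked levels in the whole member, and we record these levels by name. The number of possible records is bounded, so two windows have the same record. Subtracting their relations gives

$$\sum_I\zeta_I\,(c_{I'}-c_I)=0.$$

The sum runs over levels of coordinates $e\in D$, and $I'$ lies strictly beyond $I$ in direction $\sigma_e$. Every non-zero $\zeta_I$ has sign $\sigma_e$, and distinct levels have distinct slopes. So the sum is positive, a contradiction. This proves Claim 2.

Put $H_0=N\cdot H(N)$, and colour each step by $K_{H_0}(y_t)$. Let $q$ bound the number of colours. For a colour $\chi$, write $W_\chi$ for the corresponding space $W_{H_0}(y_t)$. Let $\mathcal R$ be the span of the integer vectors of height at most $H_1$ that are supported on $L$ and orthogonal to $y_L$. The constant $H_1$ will depend only on $m,H_0,q$.

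**Claim 3.** *A $k$-walk that begins and ends with colour $\chi$ satisfies $\operatorname{dist}(u,W_\chi+\mathcal R)=O(\nu)$.*

We use induction on the number of colours that occur. The implied constant may grow in this induction, but $H_0$ and $H_1$ stay fixed.

A step of colour $\chi$ either has its direction in $W_\chi$ or is counted in $\nu$. By additivity it suffices to treat the stretch strictly between two consecutive steps of colour $\chi$. Let $y,y'$ be their price vectors, and let $u,\nu$ now refer to this stretch. The induction hypothesis applies to all blocks inside it.

*Marking few levels.* Consider such a block, with colour $\chi'$ and displacement $\hat u$. Let $\Delta$ be its last price vector minus its first. Then $\Delta$ is orthogonal to $W_{\chi'}+\mathcal R$, and $\Delta_e\hat u_e\ge0$ for all $e$. Replace $\Delta$ by a vector from a fixed finite list that has the same signs and is orthogonal to the same space. Taking its scalar product with $\hat u$ shows that $|\hat u_e|=O(\nu)$ whenever $\Delta_e\ne0$. If $\Delta_e=0$, then $\varphi_e$ is affine between the two ends of the block.

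For each nonlinear coordinate, split the subwalk between its minimum and its maximum into blocks. This shows that $qm$ marked levels suffice to make $\tau=O(\nu)$. As long as some marked level has length at most $N(\nu+\tau)$, unmark it. At the end we still have $\tau=O(\nu)$, and by Claim 2 at most $N$ levels are marked.

*The nonlinear coordinates.* Apply Claim 1 with $n=N$. Fold each relation into a vector $w\in\mathbb Z^m$ by putting $w_L=p$ and adding up the $\zeta_I$ of each nonlinear coordinate. Then $w$ has height at most $H_0$. Monotonicity of the slopes and the sign condition give $y\cdot w\le0\le y'\cdot w$. Since $y$ and $y'$ have the same colour, $w\in W_\chi$. Hence some vector $u'$ within $O(\nu)$ of $W_\chi$ agrees with $u$ outside $L$.

*The linear coordinates.* Split the stretch into blocks. From the displacement of each block subtract a vector of $\mathcal R$ that brings it within $O(\nu)$ of the space $W_{\chi'}$ of its colour. Let $r\in\mathcal R$ be the sum of these vectors. Then append a last link with displacement $-u'$.

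Shifts in $L$ do not affect price vectors. So each link of the resulting chain has price vectors of one colour at both of its ends, and $y$ is a price vector at both ends of the chain. Apply Lemma 2 in both directions. It shows that $u-r-u'$ is within $O(\nu)$ of $W_{H'}(y)$, where $H'$ depends only on $m,H_0,q$. This vector is supported on $L$, so it is within $O(\nu)$ of $W_{H'}(y)\cap\mathbb R^L$. Choose $H_1$ so that all subspaces of this form are spanned by vectors of height at most $H_1$. Then the subspace lies in $\mathcal R$, which proves Claim 3.

Finally, split an arbitrary $k$-walk into blocks, and apply Claim 3 and Lemma 2. This completes the induction on $k$. □

### 5.5 Descending Walks

For a walk and $\theta>0$, let $h(\theta)$ be the mass of the steps with $|g_t|>\theta$, and let $E(\theta)=\sum_{|g_t|\le\theta}a_tg_t$.

**Lemma 4.** *For every $m$ there is an $A$ with the following property. If $y$ is a price vector at both ends of a walk and $\theta>0$, then some $u'$ in the span of the integer vectors $w$ of height at most $A$ with $|y\cdot w|\le A\theta$ satisfies*

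$$\|u-u'\|\le A\,h(\theta),\qquad|E(\theta)+y\cdot u'|\le A\theta\,h(\theta).$$

*Proof.* Scale so that $\theta=1$, and write $h=h(1)$. Round all slopes and price vectors down to integers. The new gains $\tilde g_t$ are integers within $m$ of $g_t$. Add $m+1$ linear coordinates of price 1, and move them so as to cancel $\tilde g_t$ in every step with $|g_t|\le1$.

Apply Lemma 3 in both directions. The extended displacement $(u,b)$ is within $O(h)$ of a vector $(u',b')\in W_{A'}(\lfloor y\rfloor,1,\dots,1)$, for a bounded $A'$. Thus $u'$ lies in the required span, and

$$\sum_{|g_t|\le1}a_t\tilde g_t=\sum_jb_j=-\lfloor y\rfloor\cdot u'+O(h).$$

Since $y$ is a price vector at both ends, $\sum_ta_t(\tilde g_t-g_t)=(y-\lfloor y\rfloor)\cdot u$. Steps with $|g_t|>1$ contribute $O(h)$ to this sum. Subtracting gives $E(1)=-y\cdot u'+O(h)$. □

**Lemma 5.** *For all $m,H$ and every rational subspace $U$ there is a $C$ with the following property. Let $y$ be a price vector at the start of an $H$-tame walk, and let $y_U$ be its orthogonal projection onto $U$. If $\theta>0$ and $\theta\ge C\|y_U\|$, then $h(\theta)\le C\operatorname{dist}(u,U)$.*

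*Proof.* Classify the steps of gain greater than $\theta$ by the pair $(K_H(y_t),v_t)$. Consider a class $(K,v)$ of mass $\mu$. By tameness, the displacement from its first step to its last step, inclusive, lies in $\mu v+K$.

Add a linear coordinate of price $\theta$ that increases by $\mu$ over this stretch. The stretch becomes an $H$-jump. By $(*)$ we get $(u,\mu)\in K':=K_{H'}(y,\theta)$.

The cone $K'\cap(U\times\mathbb R)$ has integer generators $(w,n)$ of bounded height, and they satisfy $\theta n\le-y_U\cdot w$. For large $C$ this forces $n\le0$. Hoffman's bound gives $\mu=O(\operatorname{dist}(u,U))$. Now sum over the classes. □

**Lemma 6.** *For every $m$ there is an $H$ such that every descending walk is $H$-tame.*

*Proof.* Call $Y\subseteq\mathbb R^m$ *good* if one $H$ works for all descending walks with all $y_t\in Y$. Let $A$ be an integer that is at least twice the constant of Lemma 4 in dimension $2m$.

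For a vector $y$ and $\theta\ge0$, let $U(\theta)$ be the span of the integer vectors $w$ of height at most $A$ with $|y\cdot w|\le\theta$. The *scales* of $y$ are the positive values of $\theta$ at which $U(\theta)$ grows. There are at most $m$ of them. A *$\Gamma$-gap* is a pair of consecutive scales with ratio at least $\Gamma$. Let $Y(p,\Gamma)$ be the set of vectors with at least $p$ such gaps.

The set $Y(m,2)$ is empty, and $Y(0,\Gamma)=\mathbb R^m$. So it suffices to show the following: if $Y(p+1,\Gamma)$ is good for an integer $\Gamma\ge2$, then $Y(p,\Gamma')$ is good for some integer $\Gamma'\ge\Gamma$.

**Colours.** Let $y\ne0$ have exactly $p$ $\Gamma$-gaps. They divide its scales into groups with largest elements $b_1>\dots>b_{p+1}$. Put $b_{p+2}=0$, $U_i=U(b_{i+1})$ and $\delta=\Gamma^{-m}$. Then $U_0=\mathbb R^m$, and $U(\theta)=U_i$ for $b_{i+1}\le\theta<\delta b_i$.

The projection $y_{U_i}$ has norm $O(b_{i+1})$. Hence $y=\sum_{i=1}^{p+1}b_iz_i$ with bounded vectors
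$$z_i=(y_{U_{i-1}}-y_{U_i})/b_i\in U_i^\perp.$$
Put $\eta=\delta/(8A^2)$. The colour of $y$ consists of the spaces $U_i$ and of vectors $\lambda_i\in U_i^\perp$, taken from a fixed finite rational net, with $\|\lambda_i-z_i\|_\infty\le\eta$. The number of colours depends only on $m$ and $\Gamma$. Write $D_i(u)=\operatorname{dist}(u,U_i)$.

**An estimate.** Given $H_1$, we claim that there are $B$ and $\Gamma'$ with the following property. If the $p$ gaps of $y$ are $\Gamma'$-gaps, then every $H_1$-tame walk that starts with price vector $y$ satisfies

$$z_i\cdot u\le-3\eta D_i(u)+BD_{i-1}(u)\qquad(1\le i\le p+1).\tag{6}$$

Add a linear copy of each coordinate $e$, with price $y_e$. After the walk, return each original coordinate to its initial value while moving its copy in the opposite direction. These $m$ straight runs are descending, and hence 1-tame. By $(*)$, the extended walk is tame with a constant depending only on $m$ and $H_1$. Its displacement is $(0,u)$, and $(y,y)$ is a price vector at both of its ends.

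Let $h$ and $E$ refer to the extended walk. Apply Lemma 4 and add each coordinate to its copy. This gives $u_\theta\in U(A\theta)$ with

$$\|u-u_\theta\|\le A\,h(\theta),\qquad|E(\theta)+y\cdot u_\theta|\le A\theta\,h(\theta).\tag{7}$$

Scale so that $b_i=1$. By Lemma 5 there is a $C\ge1$, independent of $\Gamma'$, with $h(C)\le CD_{i-1}$ and $h(C/\Gamma')\le CD_i$. For large $\Gamma'$ we have $U(AC)=U_{i-1}$ and $U(AC/\Gamma')=U_i$. So (7) yields

$$E(C)-E(C/\Gamma')=-z_i\cdot u+O(D_{i-1}+D_i/\Gamma').$$

Now put $\theta_0=\delta/(2A)$. For large $\Gamma'$ we have $C/\Gamma'\le\theta_0\le C$ and $U(A\theta_0)=U_i$, so (7) gives $D_i\le Ah(\theta_0)$. Therefore

$$E(C)-E(C/\Gamma')\ge\theta_0\bigl(h(\theta_0)-h(C)\bigr)\ge4\eta D_i-O(D_{i-1}).$$

For large $\Gamma'$ the last two displays imply (6).

**A common cone.** Put $f_i(u)=\lambda_i\cdot u+\eta D_i(u)$. This function is convex and piecewise linear. By (6), $f_i(u)\le-\eta D_i+BD_{i-1}$. Choose a rational $0<\alpha\le\eta/B$. Since $D_0=0$, telescoping shows that $u$ lies in the rational polyhedral cone

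$$Q=\Bigl\{w:\ \sum_{i\le j}\alpha^if_i(w)\le0\ \text{ for }j=1,\dots,p+1\Bigr\}.$$

Take $\Gamma'\ge1/\alpha$, and let $Z$ be the set of vectors of this colour whose $p$ gaps are $\Gamma'$-gaps. For $y'\in Z$ the sequence $b_i'/\alpha^i$ is non-increasing. Summation by parts gives $y'\cdot w\le\sum_ib_i'f_i(w)\le0$ for all $w\in Q$. Hence $Q\subseteq K_{H_2}(y')$ for all $y'\in Z$, with one constant $H_2$.

**Adding a colour.** Let $Y$ be good. By $(*)$ there is an $H_1$ such that a descending walk is $H_1$-tame whenever all its steps after the first have prices in $Y$. Construct $Q$ and $Z$ for this $H_1$.

Consider a descending walk with prices in $Y\cup Z$, and cut it before every step with price in $Z$. Each piece that begins with such a step has its displacement in $Q$. So the part from the start of the first such step to the start of the last one is an $H_2$-jump. The parts before and after it are $H_1$-tame. The same applies to every subwalk, and by $(*)$ the set $Y\cup Z$ is good. The vector 0 can be added in the same way, since $K_1(0)=\mathbb R^m$.

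Start from $Y(p+1,\Gamma)$ and add the finitely many colours one by one, each with its own $\Gamma'$. The resulting good set contains $Y(p,\Gamma')$ for the largest of these values. □

*Proof (of Proposition 1).* First consider any walk with $u\in-K_1(y)$, where $y$ is a price vector at its start. Let $\mu^+$ and $\mu^-$ be the masses of its steps of positive and of negative gain. We claim that

$$\mu^+=O(\mu^-).\tag{8}$$

Add a linear coordinate of small price $\theta>0$ that advances in the steps of positive gain. Add another of very negative price $-M$ that advances in the steps of negative gain. The walk is now descending, so $(u,\mu^+,\mu^-)\in K_H(y,\theta,-M)$ by Lemma 6. Every vector $(w,n,0)$ in this cone with $w\in-K_1(y)$ has $n\le0$. Hoffman's bound gives (8).

Now consider a selfish process up to a finite time. Let $V$ be its volume, and let $V_\gamma$ be the volume of those switches that gain at least $\gamma$. Then $V_\gamma\to V$ as $\gamma\to0$.

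Extend each $l_e$ by constants outside $[0,1]$. Let $\varphi_e$ interpolate an antiderivative of $l_e$ on a grid that contains $x_e^*$. Choose the grid so fine that all subgradients are within $\gamma/(4m)$ of $l_e$. Then $y=(l_e(x_e^*))_e$ is a price vector at the loads of $x^*$.

Build a walk that first goes from the loads of $x^*$ to those of $x(0)$, with mass at most $m\|x(0)-x^*\|$. Then divide time into short intervals. In each interval, carry out the switches one pair $(p,q)$ after another, subdividing steps at breakpoints. If the intervals are short enough, a pair whose latency difference reaches $\gamma$ within an interval produces only steps of positive gain there. Hence

$$\mu^+\ge V_\gamma,\qquad\mu^-\le m\|x(0)-x^*\|+V-V_\gamma.$$

The displacement of the walk is a non-negative combination of differences $\mathbf 1_q-\mathbf 1_p$ of allowed paths of one commodity with $x_p^*>0$. Since $x^*$ is an equilibrium, it lies in $-K_1(y)$. Apply (8), let $\gamma\to0$, and let the time horizon tend to infinity. □

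*Proof (of Corollary 1).* By (2), agents leave a path $p\in P_i$ at total rate at least $x_p(l_p-\bar l_i)/\bar l_i$. Outside $\epsilon$-approximate equilibria the total switching rate therefore exceeds $\epsilon^2$. The volume is at most $2C(m)$, which gives the time bound.

Finite volume also implies that $x(t)$ has a limit. If a path of the initial support were cheaper than the average of its commodity at this limit, its flow would grow exponentially forever. So no such path exists, and the limit is a restricted Wardrop equilibrium. □

## 6 Conclusions and Open Problems

For multicommodity flow with arbitrary continuous non-decreasing latencies, the latency ratio can be removed from the time bound of [7], but any bound in terms of the number of edges alone is non-elementary. The same is true of the factor by which the dynamics can amplify a perturbation of a restricted equilibrium.

The following questions remain open.

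- Our proof gives no explicit value for $C(m)$. Is a tower of polynomial height an upper bound?
- The machine works slowly, and the population is at an approximate equilibrium between its relapses. Is the time to the *first* approximate equilibrium elementary in $m$?
- The construction uses latency functions with very many steps. What is the right bound for affine latencies, or for polynomials of bounded degree?

## References

1. H. Ackermann, P. Berenbrink, S. Fischer, and M. Hoefer. Concurrent imitation dynamics in congestion games. In *Proc. PODC*, 2009. arXiv:0808.2081.
2. H. Ackermann, H. Röglin, and B. Vöcking. On the impact of combinatorial structure on congestion games. *J. ACM*, 55(6), 2008.
3. I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
4. A. Blum, E. Even-Dar, and K. Ligett. Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games. In *Proc. PODC*, 2006.
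5. A. Fabrikant, C. Papadimitriou, and K. Talwar. The complexity of pure Nash equilibria. In *Proc. STOC*, 2004.
6. S. Fischer, H. Räcke, and B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. In *Proc. STOC*, 2006.
7. S. Fischer and B. Vöcking. On the evolution of selfish routing. In *Proc. ESA*, 2004.
8. C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. Preprint, 2019.
9. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.
10. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 2:65–67, 1973.
11. W. H. Sandholm. Potential games with continuous player sets. *J. Economic Theory*, 97:81–108, 2001.
12. A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. In *Proc. STOC*, 2008.
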